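# Online Learning with Non-Causal Modification Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret with respect to *non-causal* modification rules, which read the learner's entire action sequence, future included, before rewriting it. We show that sublinear regret is achievable against every finite family of such rules when the adversary is oblivious, and we determine the minimax rate. For any sufficiently large fixed number of rules and an unrestricted number of experts, it is $(1+o(1))\,T/\log_2\log_2T$. For a fixed number of experts, it is $T/\log T$ up to a factor of $\log\log T$. An adaptive adversary can force linear regret with two experts and 58 rules. Finite-state structure removes both obstacles: we give an algorithm with regret $O((T\log T)^{2/3})$ against adaptive adversaries for every finite family of fully non-deterministic weighted transducers.

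## 1 Introduction

In prediction with expert advice, a learner repeatedly selects an expert and then observes the losses of all experts [Cesa-Bianchi and Lugosi, 2006]. One way to judge the learner is to ask whether a rule applied to its own actions would have produced a smaller loss. The basic question is then how general these rules can be.

The known answers have widened steadily. Internal regret [Foster and Vohra, 1997] and swap regret [Blum and Mansour, 2007] use rules that rewrite the current action. Lehrer [2003], Blum and Mansour [2007] and Mohri and Yang [2014] let the rules consult the past. Mohri and Yang [2017] proposed treating a rule as a map from sequences to sequences. Their *transductive regret* uses weighted finite-state transducers (WFSTs) whose state is determined by the input read so far. They close by remarking that their results extend to fully non-deterministic WFSTs, without giving a statement or a proof. Later work enlarged the set of actions and the rules applied within one round [Dagan et al., 2024, Peng and Rubinstein, 2024, Zhang et al., 2024, Farina and Perdomo, 2026].

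All of these guarantees concern *causal* rules, whose output at round $t$ ignores the actions taken after round $t$. Many natural criticisms of a learner are not causal, for example that it should have made each of its switches earlier. Non-deterministic transducers are not causal either, since they can guess a property of the remaining input and verify it later [Elgot and Mezei, 1965].

Dropping causality creates a new difficulty. A rule never sees the losses, but the learner's later actions carry information about them. Suppose that at each round one of two experts, chosen at random, has loss zero and the other has loss one. If the learner always plays the previous winner, it loses about $T/2$, while the rule that shifts its actions one round earlier loses at most one. A learner that ignores the losses reveals nothing, but it can be beaten by a constant rule. The learner must therefore compete with rules that benefit from whatever it learns.

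In this paper, we show that causality is not needed, and we determine the cost of removing it. We first give an algorithm with sublinear regret against any finite family of maps from sequences to sequences (Section 3). We then prove that it is optimal, including the leading constant, when the number of experts is unrestricted, and nearly optimal when that number is fixed (Section 4). Next, we show that these results require an oblivious adversary (Section 5). Finally, we obtain a polynomial rate against adaptive adversaries for fully non-deterministic WFSTs (Section 6). We know of no earlier regret guarantee for either class of rules.

## 2 Preliminaries and notation

Let $\Sigma$ be a set of $N\ge2$ experts and $\Delta$ the set of distributions over $\Sigma$. We identify each expert with its point mass. The horizon $T$ is known. At round $t$, a randomized algorithm $\mathcal A$ selects $x_t\in\Sigma$ and then observes $l_t\in[0,1]^\Sigma$. The adversary is *oblivious* if the losses are fixed in advance, and *adaptive* if $l_t$ may depend on $x_1,\dots,x_{t-1}$. For $y\in\Delta^T$, we write $L(y)=\sum_t y_t\cdot l_t$.

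A *rule* is an arbitrary map $f\colon\Sigma^T\to\Delta^T$. The *non-causal regret* of $\mathcal A$ with respect to a known family $\mathcal F$ of rules is

$$\mathrm{Reg}_T(\mathcal A,\mathcal F)=\mathbb E\Big[L(x)-\inf_{f\in\mathcal F}L(f(x))\Big],\qquad x=(x_1,\dots,x_T).$$

The comparators of external, internal, swap and transductive regret are all rules. Time selection is covered too, since weighting round $t$ by $I_t\in[0,1]$ amounts to using the rule $I_tf(x)_t+(1-I_t)x_t$.

We denote the minimax regret against oblivious adversaries by

$$V_T(N,M)=\sup_{|\mathcal F|\le M}\ \inf_{\mathcal A}\ \sup_{l_1,\dots,l_T}\mathrm{Reg}_T(\mathcal A,\mathcal F).$$

It is non-decreasing in $N$: additional experts can be given loss one and be read by the rules as a fixed original expert. For causal rules, the corresponding quantity is in $O(\sqrt{T\log M})$.

We use the following guarantee for exponential weights [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. With at most $e^b$ alternatives, $m$ rounds of losses in $[0,1]$ and learning rate $\sqrt{8b/m}$, its regret on every loss sequence is at most

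$$\sqrt{mb/2}.\tag{1}$$

## 3 Online algorithm for non-causal regret

The usual algorithms for modification rules maintain weights on the rules and play a fixed point of their mixture [Blum and Mansour, 2007, Gordon et al., 2008]. Here, the output of a rule at round one may remain undetermined until round $T$, so those weights cannot be computed.

Our algorithm, LADDER, uses learners that can produce only a few action sequences once their random seed is fixed. The images of these sequences under $\mathcal F$ form a small set that is known before play begins. A second learner can treat the members of this set as ordinary experts, and so do almost as well as every modification of the first learner. A third can do the same for the second, and so on. Since the total loss lies in $[0,T]$, most of these steps yield little improvement. A randomly chosen learner in the chain therefore has small regret.

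Algorithm 1 is the learner used at each level. Its seed $\omega$ consists of independent uniform variables, one for each random choice.

---

**Algorithm 1:** SPARSEHEDGE$(\mathcal C,b,m;\omega)$, for $\mathcal C\subset\Delta^T$ with $|\mathcal C|\le e^b$.

Split the rounds into $m$ blocks of length $B=\lceil T/m\rceil$, padding with rounds of zero loss. Let $\eta=\sqrt{8b/m}$. For $i=1,\dots,m$:

1. Draw $y^i\in\mathcal C$, giving $y$ probability proportional to $\exp(-\eta\sum_{r<i}y_{\tau_r}\cdot\hat l_r)$.
2. At each round $t$ of block $i$, play $x_t\sim y^i_t$.
3. Draw $\tau_i$ uniformly from block $i$ and $U_i$ uniformly from $[0,1]$. Set $\hat l_i(a)=1_{l_{\tau_i}(a)>U_i}$ for all $a\in\Sigma$.

---

**Algorithm 2:** LADDER$(\mathcal F,K,k)$, for $|\mathcal F|\le M$.

Let $b_1=\lceil\ln M\rceil$ and let $\mathcal C_1$ contain one arbitrary sequence. Before play, for $j=1,\dots,K$:

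1. Draw a fresh seed $\omega_j$ and let $\mathcal A_j$ be SPARSEHEDGE$(\mathcal C_j,b_j,2k^2b_j;\omega_j)$.
2. Let $\mathcal X_j$ be the set of action sequences that $\mathcal A_j$ produces as the losses vary.
3. Set $\mathcal C_{j+1}=\{f(x):f\in\mathcal F,\ x\in\mathcal X_j\}$ and $b_{j+1}=3k^2b_j\min\{N,b_j\}$.

Draw $J$ uniformly from $\{1,\dots,K\}$ and follow $\mathcal A_J$ for all $T$ rounds.

---

**Theorem 1.** *Let $\mathcal F$ be a family of at most $M$ rules, where $M\ge2$, and let $\beta=\lceil\ln M\rceil$. Let $K$ and $k$ be positive integers such that*

$$T\ge\min\Big\{\beta(3k^2N)^K,\ (3k^2\beta)^{2^{K-1}}\Big\}.$$

*Then the non-causal regret of* LADDER *against any oblivious adversary is at most $T/K+T/k$.*

The proof is in Appendix A. The second term of the minimum does not involve $N$, so the regret is sublinear uniformly in the number of experts. For fixed $N$, $K$ and $k$, the algorithm makes $M^{O(1)}$ rule evaluations. It is not efficient in general.

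Sampling one round per block is a standard device in learning with limited feedback [Awerbuch and Kleinberg, 2008]. Telescoping along a chain of learners underlies the swap regret algorithms of Dagan et al. [2024] and Peng and Rubinstein [2024], and a similar sum gives the expected fixed points of Zhang et al. [2024]. Those algorithms mix all levels at every round. Here, doing so would expose the most informative level to the rules, so LADDER commits to one level. A related phenomenon in estimation is that the causal error in a Gaussian channel is an average of the non-causal errors at lower signal-to-noise ratios [Guo et al., 2005].

## 4 Minimax non-causal regret

The rate given by Theorem 1 is slow. Our main result is that no algorithm improves on it, even by a constant factor.

**Theorem 2.** *As $T\to\infty$, uniformly over $130\le M\le T$,*

$$\sup_N V_T(N,M)=(1+o(1))\,\frac{T}{\log_2\log_2T}.$$

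The proof is in Appendix C. The adversary splits time into segments, each of which has a perfect expert. In each segment, the good experts lie on the graph of a polynomial that encodes the perfect expert of the preceding segment. The set of good experts keeps shrinking, as in lower bounds for learning with few switches [Altschuler and Talwar, 2018]. A successful learner must therefore play many points of the graph. A rule recovers the polynomial from these points by list decoding [cf. Sudan, 1997], and then plays perfectly in the preceding segment.

The construction uses $2^{o(T)}$ experts. With few experts the rate is better, but it is still not polynomial.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $N\ge2$ and $130\le M\le2^T$, with $\Lambda=\ln(16T/\log_2M)$,*

$$c\,\frac{T}{\Lambda}\ \le\ V_T(N,M)\ \le\ C\,\frac{T\ln(N\Lambda)}{\Lambda}.$$

The proof is in Appendix D. Thus, for fixed $N$, the horizon needed for average regret $\epsilon$ is $\exp(\widetilde\Theta(1/\epsilon))\log M$, whereas $O(\epsilon^{-2}\log M)$ suffices for causal rules.

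Both lower bounds are first proved for a family that grows with $T$. We then reduce the family to 130 rules by forcing the learner's actions to spell out the index of the rule that beats it (Appendix B).

## 5 Adaptive adversaries

For causal rules, the bound $O(\sqrt{T\log M})$ also holds against adaptive adversaries. For non-causal rules, adaptivity makes learning impossible.

**Theorem 4.** *For $N=2$ and every $T\ge2$, there is a family of at most 58 rules against which every algorithm has non-causal regret at least $\lfloor T/2\rfloor/10$ for some adaptive adversary.*

The proof is in Appendix E. In particular, deterministic algorithms have linear regret even against oblivious adversaries.

In the construction, the learner's actions drive a walk on a tree and the losses point toward a hidden leaf, as in noisy search with backtracking [Feige et al., 1994]. The learner must guess at every new vertex on the way to the leaf. A rule that sees the whole walk needs only a few bits of advice to predict almost all the losses. This is an instance of the gap between learning online and learning with the queries known in advance [Ben-David et al., 1997].

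## 6 Online algorithm for non-deterministic transductive regret

We now return to finite-state rules and show that they escape the lower bounds above.

### 6.1 Non-deterministic transducers

A WFST has a finite set of states, non-negative initial and final weights, and transitions that each carry an input label in $\Sigma$, an output label in $\Sigma$ and a non-negative weight. We assume neither determinism nor normalization. The weight of a path is the product of its initial, transition and final weights, and the path is *accepting* if this weight is positive.

Given $x\in\Sigma^T$, draw an accepting path with input $x$ with probability proportional to its weight. The rule defined by the WFST lets $f(x)_t$ be the law of the $t$-th output label. If there is no accepting path, we set $f(x)=x$.

For the transducers of Mohri and Yang [2017], this gives their comparator on every accepted input. In general, the rule has unbounded look-ahead. For instance, it can replace every action $a$ by the next action different from $a$, however far away that action is.

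### 6.2 Algorithm

Our algorithm, BARRIERTRANSDUCE, alternates blocks of $B$ rounds with a fixed word of length $O(\log T)$, which we call a *barrier*. The barrier plays a role similar to that of a synchronizing word of an automaton.

Call a rule *block-causal* if its output on each block depends only on that block and the earlier ones. We show that, on inputs containing barriers, every WFST is approximately a mixture of polynomially many block-causal rules. The mixture weights may depend on the entire input. This does not matter, because the algorithm competes with every component.

---

**Algorithm 3:** BARRIERTRANSDUCE, with the barrier $z$ and the block-causal family $\mathcal G$ of Appendix F.

Play $z$. Then, while at least $B+|z|$ rounds remain:

1. Compute exponential weights on $\mathcal G$ from the losses of the previous blocks, divided by $B$. Let $\bar g\colon\Sigma^B\to\Delta^B$ be the weighted average of the rules on the next block, given the blocks already played.
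2. Find a strategy $\sigma\colon\Sigma^{<B}\to\Delta$ such that $\sigma(v)=\mathbb E[\bar g(u)_{|v|+1}]$ for every prefix $v$, where $u$ completes $v$ by sampling from $\sigma$.
3. Play the block by sampling from $\sigma$, and then play $z$.

Play a fixed expert in the remaining rounds.

---

**Theorem 5.** *For every finite family $\mathcal T$ of WFSTs, there is a constant $C_{\mathcal T}$ such that, for all $T\ge2$,* BARRIERTRANSDUCE *with $B=\lceil(T\ln T)^{1/3}\rceil$ has regret at most $C_{\mathcal T}(T\ln T)^{2/3}$ with respect to $\mathcal T$ against any adaptive adversary.*

The proof is in Appendix F. The constant depends on the topology and the weights of the transducers, and step 2 requires a Brouwer fixed point. Against oblivious adversaries, Theorem 1 gives a slower rate that holds for all topologies and all weights at once.

**Corollary 6.** *If $SN\le T^{1/5}$, there is an algorithm whose regret with respect to the family of all WFSTs with at most $S$ states is in $O(T\ln(N\ln T)/\ln T)$ against any oblivious adversary.*

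The proof is in Appendix G.

## 7 Conclusion

A learner can compete with arbitrary modifications of its whole action sequence, provided that the adversary is oblivious. We determined the asymptotic minimax regret of this problem, and showed that non-deterministic WFSTs admit a polynomial rate even against adaptive adversaries. Our results leave open the factor $\log\log T$ for a fixed number of experts, the optimality of the exponent $2/3$ in Theorem 5, and the existence of efficient algorithms.

## A Proof of Theorem 1

We first establish two properties of SPARSEHEDGE when $m\le T$.

For fixed losses and any $y\in\mathcal C$, the expectation of $y_{\tau_i}\cdot\hat l_i$ is the loss of $y$ on block $i$ divided by $B$. The pair $(\tau_i,U_i)$ is independent of the weights used in block $i$. Taking expectations in (1) and using $B\le2T/m$ gives

$$\mathbb E[L(x)]\le\min_{y\in\mathcal C}L(y)+B\sqrt{mb/2}\le\min_{y\in\mathcal C}L(y)+T\sqrt{2b/m}.\tag{2}$$

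For a fixed seed, $x$ is determined by $(\hat l_1,\dots,\hat l_m)\in\{0,1\}^{Nm}$. It is also determined by $(y^1,\dots,y^m)\in\mathcal C^m$. Hence the algorithm has at most $\exp(m\min\{N,b\})$ possible outputs.

Now consider LADDER. The recursion gives $b_{j+1}\le3k^2Nb_j$ and $3k^2b_{j+1}\le(3k^2b_j)^2$. The assumption on $T$ therefore ensures that $2k^2b_j\le T$ for all $j\le K$. We also have $\ln|\mathcal C_j|\le b_j$ by induction, because

$$\ln|\mathcal C_{j+1}|\le\beta+2k^2b_j\min\{N,b_j\}\le b_{j+1}.$$

Fix the losses. Let $x^j$ be the sequence that $\mathcal A_j$ plays on them, and let $v_j=\mathbb E[\min_{y\in\mathcal C_j}L(y)]\in[0,T]$. The set $\mathcal C_j$ depends only on $\omega_1,\dots,\omega_{j-1}$, so (2) gives $\mathbb E[L(x^j)]\le v_j+T/k$. Moreover, $f(x^j)\in\mathcal C_{j+1}$ for every $f\in\mathcal F$, so $\mathbb E[\min_fL(f(x^j))]\ge v_{j+1}$. Since the losses do not depend on $J$, the regret is at most

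$$\frac1K\sum_{j=1}^K\Big(v_j-v_{j+1}+\frac Tk\Big)\le\frac TK+\frac Tk.\qquad\square$$

## B Tools for the lower bounds

An *instance* consists of a number of rounds, a list of $r$ rules on those rounds, and a joint distribution of a loss sequence and a *designated* rule $g$ from the list. The losses and $g$ are drawn independently of the learner's randomness. The *gain* is $G=L(x)-L(g(x))$.

If an instance has at most $T$ rounds and $\mathbb E[G]\ge R$ for every learner, then $V_T(N,r)\ge R$ by averaging. Here and below, unused rounds have zero loss.

### B.1 The replay instance

Let $\Sigma=\{0,1\}$, let $w_0$ be a binary word of length $2^ds$, and let $n$ be a multiple of $2^ds$. For $0\le j<d$, a fair coin $c_j$ selects the first or the second half of $w_j$, and $w_{j+1}$ is that half.

There are $d+1$ segments of $n$ rounds, numbered from $0$. Segment $j$ displays $w_j$, with all letters repeated equally often to fill $n$ rounds. The expert equal to the displayed bit has loss zero and the other has loss one. Thus, round $i$ of the selected half of segment $j$ has the same losses as rounds $2i-1$ and $2i$ of segment $j+1$.

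There is one rule for each $(c,v)\in\{0,1\}^d\times\{0,1\}^s$:

- At round $i$ of half $c_j$ of segment $j<d$, it outputs the uniform mixture of the learner's actions at rounds $2i-1$ and $2i$ of segment $j+1$.
- On the other half of segment $j$, it copies the learner.
- On segment $d$, it plays $v$, stretched to $n$ rounds.

The designated rule uses the true coins and $v=w_d$.

**Lemma 7.** *Let $e_0$ be the learner's loss on segment $0$. Then $G\ge e_0/2+Z$, where $\mathbb E[Z]=0$ and $\mathbb E[Z^4]^{1/4}\le n\sqrt d/2$.*

*Proof.* Let $e_j$ be the learner's loss on segment $j$, and $e_j'$ its loss on the selected half. The designated rule loses $e_{j+1}/2$ on that half and nothing on segment $d$. Hence

$$G=\sum_{j<d}\Big(e_j'-\frac{e_{j+1}}2\Big)+e_d=\frac{e_0+e_d}2+Z,\qquad Z=\sum_{j<d}\Big(e_j'-\frac{e_j}2\Big).$$

The coin $c_j$ is independent of the losses and actions up to the end of segment $j$. The terms of $Z$ are therefore martingale differences, each at most $n/4$ in absolute value. For $d\ge1$, Azuma's inequality gives $\Pr[|Z|\ge a]\le2\exp(-8a^2/(dn^2))$. Integrating yields $\mathbb E[Z^4]\le d^2n^4/16$. $\square$

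### B.2 Forcing the learner to transmit a message

A *$\gamma$-channel for $m$ messages* consists of $m$ instances over $\{0,1\}$, one per message, and a decoder from action sequences to messages. The instances have the same length and the same list of rules. For every message and every learner, we require

$$\mathbb E[G]\ge\gamma\Pr[\text{the decoder errs}].$$

This includes learners that know the message.

**Lemma 8.** *There is an absolute constant $C_0$ such that, for all $m\ge16$ and $\gamma\ge16\ln m$, there is a $\gamma$-channel for $m$ messages with at most 128 rules and at most $C_0\gamma(\ln\ln m)^2$ rounds.*

*Proof.* We start with a basic channel that may have more rules. Let $\nu=2^d$ be the least power of two with $\nu\ge8\ln m$. By Hoeffding's inequality, a Hamming ball of radius $\nu/4$ contains at most a fraction $e^{-\nu/8}$ of $\{0,1\}^\nu$. We can thus greedily choose $m$ codewords with pairwise distances greater than $\nu/4$.

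Use the replay instance with $s=1$, with $w_0$ the codeword of the message, and with $n$ the least multiple of $\nu$ that is at least $16\gamma$. Note that $n\le17\gamma$. The decoder returns the message whose stretched codeword is closest to the learner's actions on segment $0$. An error implies $e_0\ge n/8$, so Lemma 7 gives $\mathbb E[G]\ge(n/16)\Pr[\text{error}]$. This is a $\gamma$-channel with $r=2\nu<32\ln m$ rules and at most $17\gamma\log_2r$ rounds.

Next, suppose that we have a $\gamma$-channel with $r>128$ rules and $\tau\ge16\ln r$ rounds. Append a basic $\tau$-channel for $r$ messages, whose message is the index of the designated rule of the first part. Extend each rule of the second part to the first part by applying there the rule whose index is decoded from the second part. Keep the decoder of the first part.

If $G_1$ and $G_2$ are the gains of the two parts, the new gain is at least

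$$G_1+G_2-\tau\,1_{\text{the second decoder errs}}.$$

Conditionally on the first part and its designated rule, the last two terms have non-negative total expectation. We thus obtain a $\gamma$-channel for the original messages, with $r'<32\ln r$ rules and at most $18\tau\log_2r'$ rounds.

Start from the basic channel and repeat this step. The numbers of rules $r_1,r_2,\dots$ are powers of two with $r_{i+1}<32\ln r_i$. They decrease to at most 128 in $O(\log^*m)$ steps, and the condition $\tau\ge16\ln r$ holds throughout. The final length is at most $\gamma\prod_i18\log_2r_i$. The first factor is in $O(\ln\ln m)$. The product of the others, if there are any, is at most $(18\log_2r_2)^{O(\log^*m)}$. This is also in $O(\ln\ln m)$, since $r_2=O(\ln\ln m)$. $\square$

**Lemma 9.** *Consider an instance with $N$ experts, $\tau$ rounds and $r\ge16$ rules. Suppose that $\mathbb E[G1_{\mathcal E}]\ge R$ for every learner and every event $\mathcal E$ of probability at least $1-\delta$, where $\mathcal E$ may involve additional randomness. If $\gamma\ge\max\{R/\delta,16\ln r\}$ and $\tau+C_0\gamma(\ln\ln r)^2\le T$, then $V_T(N,130)\ge R$.*

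*Proof.* Append the $\gamma$-channel of Lemma 8, whose message is the index of the designated rule. During the channel, experts other than $0$ and $1$ have loss one and are read as $0$, which preserves the channel inequality. The family consists of:

- the channel's rules, extended by copying the learner elsewhere;
- the rule that applies the decoded rule on the first $\tau$ rounds and copies the learner elsewhere;
- the identity.

Let $\mathcal E$ be the event that decoding is correct. If $\Pr[\mathcal E]<1-\delta$, the channel's designated rule gives regret at least $\gamma\delta\ge R$. Otherwise, compare the learner with the decoding rule on $\mathcal E$ and with the identity outside $\mathcal E$. The regret is then at least $\mathbb E[G1_{\mathcal E}]\ge R$. $\square$

## C Proof of Theorem 2

For the upper bound, apply Theorem 1 with $k=\lceil\ln T\rceil$ and $K=1+\lfloor\log_2(\ln T/\ln(3k^2\beta))\rfloor$. Since $M\le T$, we have $\ln(3k^2\beta)=O(\ln\ln T)$. Hence $K=(1-o(1))\log_2\log_2T$ and $T/k=o(T/K)$.

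We now prove the lower bound, assuming that $T$ is large.

**Parameters.** Let $K=\lceil\log_2\log_2T\rceil+1$ and let $A$ be the least power of two with $A\ge K^2$. Set $H_1=T$, and let $H_{j+1}$ be the least power of two with $H_{j+1}^2\ge4A^3H_j$.

By induction, $H_j\ge4A^3$ for all $j$, which implies $H_2\ge H_3\ge\cdots$. By minimality,

$$\frac{H_{j+1}}{16A^3}\le\sqrt{\frac{H_j}{16A^3}}.$$

It follows that $H_2=O(\sqrt{A^3T})$ and $H_K\le32A^3$.

Let $n$ be the largest multiple of $H_2$ that is at most $(1-K^{-1/3})T/K$, so that $n=(1-o(1))T/K$. Put $h_1=n$ and $h_j=H_j$ for $2\le j\le K$. Each $h_j$ divides $n$.

Let $\mathbb F_j$ be the field with $A^{h_j}$ elements, and identify its elements with strings of $h_j$ digits in base $A$. Take $N=A^{2n}$ and identify each $\mathbb F_j^2$ with a subset of $\Sigma$.

For $j\ge2$, let $D_j=h_j/(2A^3)$, which is an integer. The number of polynomials over $\mathbb F_j$ of degree less than $D_j$ is

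$$A^{h_j^2/(2A^3)}\ge A^{2h_{j-1}}=|\mathbb F_{j-1}^2|.$$

Fix an injection $\mathrm{enc}_j$ from $\mathbb F_{j-1}^2$ into these polynomials.

**Losses.** Draw independent uniform secrets $s_j\in\mathbb F_j$, and define

$$P_1=0,\qquad\kappa_j=(s_j,P_j(s_j)),\qquad P_{j+1}=\mathrm{enc}_{j+1}(\kappa_j).$$

There are $K$ segments of $n$ rounds, and segment $j$ consists of $h_j$ phases of equal length. In phase $i$, the expert $(u,v)\in\mathbb F_j^2$ has loss zero if $v=P_j(u)$ and $u$ agrees with $s_j$ in its first $i$ digits. Every other expert has loss one. In particular, $\kappa_j$ has loss zero throughout segment $j$.

Let $e_j$ be the learner's loss on segment $j$. The phases of segment $1$ are single rounds, so the action in phase $i$ is independent of digit $i$ of $s_1$. Hence

$$\mathbb E[e_1]\ge n(1-1/A).\tag{3}$$

Call a round in phase $i<h_j$ of segment $j$ *lucky* if the learner plays a pair $(u,v)$ such that $u$ agrees with $s_j$ in digit $i+1$. That digit has not yet affected any loss. The number $\lambda_j$ of lucky rounds in segment $j$ therefore satisfies

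$$\mathbb E[\lambda_j]\le n/A.\tag{4}$$

**Decoding.** Fix $j\ge2$, and write $h=h_j$ and $D=D_j$. We define a randomized decoder that sees only the learner's actions on segment $j$. It samples one round uniformly from each phase and forms the set $Y$ of pairs in $\mathbb F_j^2$ played at these rounds. For a polynomial $Q$ of degree less than $D$, let $a(Q)$ be the number of points of $Y$ on its graph.

Two such graphs share fewer than $D$ points. By inclusion-exclusion, any $p\le2A$ distinct polynomials satisfy

$$\sum_{i=1}^pa(Q_i)\le h+\binom p2D\le h(1+1/A).$$

Consequently, fewer than $2A$ polynomials have $a(Q)\ge h/A$, and their values $a(Q)$ sum to at most $h(1+1/A)$. The decoder outputs each of them with probability $a(Q)/(h(1+1/A))$, and assigns the remaining probability to the zero polynomial. Given $Y$, it outputs $P_j$ with probability at least $a(P_j)/h-1/A$.

Consider the sampled rounds that have loss zero and are not lucky. Their actions lie on the graph of $P_j$. They are distinct, because the one from phase $i$ has a first coordinate whose longest common prefix with $s_j$ has length exactly $i$. Averaging over the decoder's samples, the expectation of $a(P_j)/h$ is thus at least $1-(e_j+\lambda_j)/n$. For every realization of the secrets and the actions, this gives

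$$\Pr[\text{the decoder does not output }P_j]\le\frac{e_j+\lambda_j}n+\frac1A.\tag{5}$$

**Rules.** There is one rule for each $\kappa\in\mathbb F_K^2$. It plays $\kappa$ throughout segment $K$. Throughout segment $j<K$, it plays the law of $\mathrm{enc}_{j+1}^{-1}(Q)$, where $Q$ is the decoder's output on segment $j+1$ and the inverse is extended arbitrarily. The designated rule is the one with $\kappa=\kappa_K$.

This rule has no loss on segment $K$. By (5), it loses at most $e_{j+1}+\lambda_{j+1}+n/A$ on segment $j<K$. The learner's losses telescope, and we obtain

$$G\ge G':=e_1-\sum_{j=2}^K\Big(\lambda_j+\frac nA\Big).$$

By (3) and (4), $\mathbb E[G']\ge n(1-2K/A)\ge n(1-2/K)$. Also, $G'\le n$. With $\delta=K^{-1/2}$, every event $\mathcal E$ of probability at least $1-\delta$ therefore satisfies

$$\mathbb E[G1_{\mathcal E}]\ge\mathbb E[G']-n\delta\ge R:=n(1-2/K-\delta).$$

The number of rules is $r=A^{2h_K}\le A^{64A^3}$, so $\ln\ln r=O(\ln K)$. Take $\gamma=n\sqrt K$ in Lemma 9. The channel needs $O(T(\ln K)^2/\sqrt K)$ rounds, and at least $T/K^{1/3}$ rounds remain. Hence

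$$V_T(N,130)\ge R=(1-o(1))\,\frac T{\log_2\log_2T}.\qquad\square$$

## D Proof of Theorem 3

For the upper bound, $\beta\le\log_2M$ gives $\ln(T/\beta)\ge\Lambda-\ln16$. Apply Theorem 1 with $K=k=\lfloor(\Lambda-\ln16)/\ln(3N\Lambda^2)\rfloor$. If this number is zero, the trivial bound $T$ suffices.

For the lower bound, we may take $N=2$. We may also assume that $T$ is large, since the two constant rules force regret at least $1/2$. We use the replay instance with $n=2^ds$ and a uniformly random $w_0$, so that $\mathbb E[e_0]=n/2$.

Suppose first that $\log_2M\ge\sqrt T$. Let $s$ be the largest power of two that is at most $\frac12\log_2M$, and let $d$ be maximal subject to $(d+1)2^ds\le T$. There are $2^{d+s}\le M$ rules, and $d+2=O(\Lambda)$. Lemma 7 gives

$$\mathbb E[G]\ge\frac n4\ge\frac T{8(d+2)}=\Omega(T/\Lambda).$$

Otherwise, $\Lambda\ge\frac12\ln T$, and it suffices to prove that $V_T(2,130)=\Omega(T/\ln T)$. Take $s=1$ and $d$ maximal subject to $(d+1)2^d\le T/2$. Then $n=\Theta(T/\ln T)$ and there are $2n$ rules. Let $\delta=d^{-2/3}/16$. By Lemma 7 and Hölder's inequality, every event $\mathcal E$ of probability at least $1-\delta$ satisfies

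$$\mathbb E[G1_{\mathcal E}]\ge\frac n4-\frac{\delta n}2-\delta^{3/4}\,\frac{n\sqrt d}2\ge\frac n8.$$

Apply Lemma 9 with $R=n/8$ and $\gamma=2nd^{2/3}$. The channel needs $O(T(\ln\ln T)^2/(\ln T)^{1/3})$ rounds, which is at most $T/2$ for large $T$. $\square$

## E Proof of Theorem 4

Let $n=\lfloor T/2\rfloor$. Consider the rooted tree of depth $n+1$ in which every non-leaf vertex has degree four and all leaves have depth $n+1$. Color its edges by $\{0,1\}^2$ so that each non-leaf vertex meets all four colors. The pair of actions $(x_{2i-1},x_{2i})$ is *move* $i$. The moves define a walk $v_0,\dots,v_n$ from the root.

The adversary draws a uniformly random leaf $z$. The *label* of move $i$ is the color of the first edge on the path from $v_{i-1}$ to $z$. In each of the two rounds of the move, the expert equal to the corresponding bit of the label has loss zero and the other has loss one. These losses depend only on $z$ and earlier actions.

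**The learner's loss.** Let $W$ be the number of moves that differ from their labels, so that $L(x)\ge W$. A correct move decreases the distance to $z$ by one, and a wrong move increases it by one. The final distance is thus $1+2W$. It follows that the number $V$ of vertices on the path from the root to $z$ from which a move is made is at least $n-2W$.

Fix the learner's randomness and the first $p$ edges of this path, which end at a vertex $z_p$. Until the walk first reaches $z_p$, the labels depend only on those edges. So they determine whether a move is ever made from $z_p$, and the first bit played in the first such move. The label of that move is uniform over at least three colors, of which at most two begin with this bit. The move is therefore wrong with probability at least $1/3$.

Summing over $p$ gives $\mathbb E[W]\ge\mathbb E[V]/3\ge(n-2\mathbb E[W])/3$, and hence $\mathbb E[L(x)]\ge n/5$.

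**The rules.** Given $x$, weight each vertex by the number of moves made from it. Repeatedly mark a deepest vertex whose subtree has weight greater than $n/20$, and reset the weights in that subtree to zero. At most 19 vertices are marked, and none is a leaf.

Deleting the marked vertices leaves at most $1+3\cdot19=58$ components. Each has original weight at most $n/20$. For a component directly below a marked vertex, this holds because that vertex was deepest when it was marked. For the component of the root, it holds because the process stopped.

Order the components in a fixed way. Rule $j$ picks a leaf $z'$ of the original tree in component $j$, or any leaf if there is none, and outputs the labels that the walk would have had with target $z'$.

Consider the component containing $z$. The labels for $z$ and $z'$ differ only at vertices on the path between them, and this path lies in the component. The corresponding rule therefore loses at most $2\cdot n/20$. The regret averaged over $z$ is at least $n/5-n/10=n/10$, so some fixed $z$ gives at least this value. $\square$

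## F Proof of Theorem 5

Constants in this proof may depend on $\mathcal T$, and we may assume that $T$ is large.

**The barrier.** Let $Q$ be the disjoint union of the state sets, and let $S=|Q|$. For a non-empty word $w$, let $W(w)_{pq}$ be the sum, over the paths from $p$ to $q$ with input $w$, of the product of their transition weights. Let $[w]$ be the relation $\{(p,q):W(w)_{pq}>0\}$. These relations form a finite semigroup $\mathcal S$ under composition.

We use a classical fact: the minimal ideal of a finite semigroup $\mathcal S$ contains an idempotent $E$, and $E\mathcal SE$ is a group with identity $E$ [Clifford and Preston, 1961]. Choose a word $e$ with $[e]=E$. The barrier is $z=e^{k+2}$, where $k=\lceil C\ln T\rceil$ for a sufficiently large constant $C$. The algorithm plays

$$z\,u_1\,z\,u_2\cdots z\,u_m\,z,\qquad|u_i|=B,$$

followed by a fixed word of length less than $B+|z|$. The positions between consecutive copies of $e$ in a barrier are its *checkpoints*, numbered $0,\dots,k$. Let $L^\circ$ denote the loss on the blocks $u_i$ only.

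**Paths have few types.** Write $XU$ for the image of $X\subseteq Q$ under a relation $U$, and let $\mathcal X=\{XE:X\subseteq Q\}$. Each $U\in E\mathcal SE$ acts on $\mathcal X$ as a bijection that preserves inclusion, as does its inverse. It therefore preserves the *height* of $X$, defined as the largest number of sets in a chain of $\mathcal X$ strictly below $X$. Heights are at most $S$.

Consider an accepting path. At a checkpoint where its state is $p$, record the set $\{p\}E$. Let $p,q$ be its states at consecutive checkpoints, with recorded sets $X,X'$. The input between them has relation $U=E$ or $U=[eu_ie]$. In both cases, $U\in E\mathcal SE$ and $UE=U=EU$. Since $q\in\{p\}U$,

$$X'=\{q\}E\subseteq\{p\}UE=\{p\}EU=XU.$$

Call the second checkpoint a *drop* if this inclusion is strict. The height decreases at a drop and is otherwise unchanged, so a path has at most $S$ drops.

The *type* of a path consists of its transducer, its first recorded set, and the positions and recorded sets of its drops. Over all inputs, there are at most $|\mathcal T|\,2^S(1+2^ST)^S=T^{O(1)}$ types. A type and the blocks $u_1,\dots,u_i$ determine the recorded sets through the end of the barrier following $u_i$. Conditioning a random accepting path on its type amounts to prescribing $\{p\}E$ at every checkpoint.

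**Each type is nearly block-causal.** Condition on a type $c$ that has positive probability for the input $x$. Suppose that the barrier following $u_i$ has no drop, and let $X$ be its recorded set. The state $q$ at each of its checkpoints $1,\dots,k$ satisfies $\{q\}E=X$. It also satisfies $q\in\{p\}E=X$, where $p$ is the state at the preceding checkpoint. These states thus lie in

$$Q_X=\{q\in X:\{q\}E=X\}.$$

Every ordered pair of states in $Q_X$ belongs to $E$. Hence the restriction $W_X$ of $W(e)$ to $Q_X$ has positive entries. By the Perron–Frobenius theorem,

$$W_X^j=\rho^j\big(\phi\psi^\top+O(\theta^j)\big)\tag{6}$$

for some $\rho>0$, positive vectors $\phi,\psi$ and $\theta<1$. There are finitely many sets $X$, so $\theta$ and the implied constants can be chosen uniformly.

Consider the prefix of the path that ends at checkpoint $1$ of this barrier. Its conditional law is supported on the prefixes that have the prescribed recorded sets and end at a state $q\in Q_X$. The probability of such a prefix is proportional to

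$$(\text{initial weight})\cdot(\text{transition weights})\cdot(W_X^{k-1}\xi)_q.$$

Here, $\xi$ is the non-negative, non-zero vector of total weights of the admissible continuations from checkpoint $k$. Only $\xi$ depends on later blocks. By (6), $W_X^{k-1}\xi$ is entrywise within a factor $1\pm O(\theta^k)$ of a multiple of $\phi$, uniformly in $\xi$. For large enough $C$, replacing this vector by $\phi$ changes the law of the prefix by at most $1/T$ in total variation.

The new law depends only on $c$ and $u_1,\dots,u_i$. Define the rule $g_c$ on block $i$ to be the output marginals of this law. If the following barrier has a drop, or the law is undefined, let $g_c$ play a fixed expert on that block. Then $g_c$ is block-causal. Let $\mathcal G$ consist of all the rules $g_c$ and the identity.

For a type of positive probability, at most $S$ blocks use the fixed expert. So $L^\circ(g_c(x))$ exceeds the conditional expected loss of the path's output on the blocks by at most $SB+1$. We average over types, and use the identity for rejected inputs. For every loss sequence and every rule $f$ defined by $\mathcal T$, this gives

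$$\min_{g\in\mathcal G}L^\circ(g(x))\le L^\circ(f(x))+SB+1.\tag{7}$$

**Competing with block-causal rules.** The right-hand side of the equation in step 2 of Algorithm 3 is a continuous map from the compact convex set of strategies to itself. By Brouwer's theorem, a solution $\sigma$ exists.

Consider a round $t$ of a block $u$, with current prefix $v$. Condition on the past and on $l_t$. The rest of the block is sampled from $\sigma$ with fresh randomness, whatever the later losses are. Hence $x_t$ and $\bar g(u)_{|v|+1}$ both have conditional mean $\sigma(v)$, and they have the same expected loss.

The learner's expected loss on the blocks thus equals that of exponential weights over $\mathcal G$. With the learning rate of (1),

$$\mathbb E\Big[L^\circ(x)-\min_{g\in\mathcal G}L^\circ(g(x))\Big]\le B\sqrt{m\ln|\mathcal G|/2}=O\big(\sqrt{TB\ln T}\big).$$

There are $O(T\ln T/B+B)$ rounds outside the blocks. Together with (7), this bounds the regret by

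$$O\Big(\sqrt{TB\ln T}+\frac{T\ln T}B+B\Big)=O\big((T\ln T)^{2/3}\big).\qquad\square$$

## G Proof of Corollary 6

After merging parallel transitions with equal labels, a WFST with at most $S$ states is described by $p=S^2N^2+2S$ weights. Fix which of them are positive, in one of $2^p$ ways, and let $\theta$ be the vector of their logarithms. An input has at most $P=S(SN)^T$ accepting paths. The logarithm of the ratio of two path weights is $\theta\cdot\nu$ for an integer vector $\nu$ with entries in $[-T,T]$.

Call $\theta$ and $\theta'$ equivalent if $\theta\cdot\nu+i/T$ and $\theta'\cdot\nu+i/T$ have the same sign for all such $\nu$ and all integers $0\le i\le\lceil T\ln(PT)\rceil$. A set of $h$ hyperplanes in dimension at most $p$ has at most $(2h+1)^p$ sign patterns. There are thus $\exp(O(p^2\ln T))$ classes in total.

Fix equivalent $\theta,\theta'$ and an accepted input. Choose a heaviest accepting path under $\theta$, and rescale both sets of path weights so that this path has weight one. For each path, the two rescaled weights are either within a factor $e^{1/T}$ of each other or both at most $1/(PT)$.

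If $Z\ge1$ is the total rescaled weight under $\theta$, the two weight vectors are at $\ell_1$-distance at most $(e^{1/T}-1)Z+1/T\le3Z/T$. The two path distributions are then within $3/T$ in total variation. The cumulative losses of the two rules therefore differ by at most $3$.

Run LADDER on one representative of each class. Since $SN\le T^{1/5}$, we have $\beta=O(T^{4/5}\ln T)$. For large $T$, Theorem 1 applies with $K=k=\lfloor\ln T/(10\ln(3N\ln^2T))\rfloor$, and it gives the stated bound. If this number is zero, the trivial bound $T$ suffices. $\square$
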